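\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\rmP}{\mathrm{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\var}{\mathrm{Var}}

\begin{document}

\title{Variance reduction for spectral determinantal processes:\\
a short proof via a sum rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tran, Gupta and Ghosh recently bounded the variance of linear statistics for
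the determinantal point process built from the first $n$ eigenfunctions of a
symmetric Markov generator $\rmL$. Their bound is
$(\|f\|_\infty^2+\frac{\pi^2}{6}\|\Gamma(f)\|_\infty)\cR_{\rmL}(n)$, where
$\Gamma$ is the carr\'e du champ and $\cR_{\rmL}(n)$ counts eigenvalues in short
windows. We give a simpler proof under the same hypotheses, which allow
diffusion, jumps and killing, and we replace $\pi^2/6$ by $1$. The argument has
one analytic step: multiplying a normalized real function by $e^{if}$ raises its
energy by at most $\|\Gamma(f)\|_\infty$. This implies an inequality form of the
Thomas--Reiche--Kuhn sum rule, which controls all the eigenfunctions below the
top spectral window at once.
\end{abstract}

\tableofcontents

\section{Introduction}

An average over $n$ independent random points typically has variance of order
$n^{-1}$. Points that repel one another cover a space more evenly and can do
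better, which matters when each evaluation of the integrand is costly. It is
then natural to ask how much structure a space must have to support such a
sampler. Tran, Gupta and Ghosh \cite{TGG} showed that a Dirichlet form with a
carr\'e du champ and a well-spread spectrum is enough. The purpose of this note
is to give a short proof of their main theorem.

\subsection{Spectral DPPs: background and earlier work}

\paragraph{The sampler.}
Let $\phi_1,\phi_2,\ldots$ be real orthonormal eigenfunctions of a nonnegative
operator $\rmL$ on $L^2(\mu)$, with eigenvalues
$\lambda_1\le\lambda_2\le\cdots$. The \emph{spectral determinantal point
process} (DPP) of rank $n$ is the random set $\cS_n=\{X_1,\ldots,X_n\}$ whose
points have joint density
\[
 \frac1{n!}\det\big[\K_n(x_i,x_j)\big]_{i,j=1}^n,
 \qquad \K_n(x,y):=\sum_{k=1}^n\phi_k(x)\phi_k(y),
\]
relative to $\mu^{\otimes n}$. The quantity to be estimated is the variance of
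$\cS_n(f):=\sum_{x\in\cS_n}f(x)$.

\paragraph{The known bound.}
Theorem 2.1 of \cite{TGG} bounds this variance in terms of the number of values
$\sqrt{\lambda_k}$ in a window of length one. On a compact $m$-dimensional
manifold it gives $\var[\cS_n(f)]=O(n^{1-1/m})$ for Lipschitz $f$, and it also
underlies the results of \cite{TGG} on random geometric graphs. Its proof
separates the eigenvalues near $\lambda_n$ from the rest, and handles the rest
by a commutator estimate. For related estimates on commutators with spectral
projections of Euclidean Schr\"odinger operators, see \cite{FM,DL,CL}.

\subsection{Our contribution: one sum rule in place of commutator estimates}

\paragraph{A simpler argument.}
The proof in \cite{TGG} passes through four lemmas. It splits the carr\'e du
champ into local and jump parts (Lemma A.1 there). It then shows that
multiplication by $f$ preserves the form domain (Lemma B.1) and bounds the
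commutator of $f$ with the form (Lemma B.2), in both cases treating the local,
jump and killing parts in turn. Finally it tests this commutator against a
reduced resolvent to estimate each eigenfunction separately (Lemma B.3), and
sums the estimates over spectral windows.

We use none of these lemmas. A single energy inequality, obtained from the
positivity of $e^{-t\rmL}$, takes their place. It needs no Leibniz rule, no
quasi-continuous versions and no prior knowledge that $f\phi_k$ has finite
energy. Instead of estimating eigenfunctions one at a time, we add up the sum
rules and let the unwanted terms cancel. The series $\sum p^{-2}$ never appears,
and the constant improves.

\paragraph{Origin of the ideas.}
From \cite{TGG} we keep the expansion of the variance in the eigenbasis and the
trivial bound on the top window. The other ideas are classical in mathematical
physics. The sum rule goes back to Thomas, Reiche and Kuhn. Its abstract form,
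and the cancellation that occurs when it is summed, are the basis of the work of
Harrell and Stubbe \cite{HS} and of Levitin and Parnovski \cite{LP} on universal
eigenvalue inequalities. Souza, Wilkens and Martin \cite{SWM} used the sum rule
to bound ground-state fluctuations of an insulator by the inverse of its energy
gap. Testing with a slowly varying phase is the device of Lieb, Schultz and
Mattis \cite{LSM}, and our energy inequality is a version of the IMS
localization formula \cite[Chapter 3]{CFKS} for the pair $(\cos f,\sin f)$; see
\cite{FLW} for the related ground state transform for regular Dirichlet forms.

Our contribution is to observe that these ideas give the theorem of \cite{TGG}
in full, with no gap at $\lambda_n$. The abstract identities in \cite{HS,LP}
carry operator-domain hypotheses that may fail here, so we prove the version
that we need.

\subsection{Structure of the paper}

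Section~\ref{sec:main} contains the statements and Section~\ref{sec:ideas}
explains the mechanism. Appendix~\ref{app:background} lists the definitions and
textbook facts on which we rely. The complete proofs are in
Appendix~\ref{app:proofs}.

\section{Main results}\label{sec:main}

We work in the setting of \cite{TGG}. The space $\X$ is metric, locally compact
and separable, and $\mu$ is a positive Radon measure with support $\X$. The
operator $\rmL$ is nonnegative and self-adjoint on the real space $L^2(\mu)$,
with form $\cE(u,v):=\langle\rmL^{1/2}u,\rmL^{1/2}v\rangle$ on
$\cD(\cE):=\cD(\rmL^{1/2})$. The hypotheses, explained in
Appendix~\ref{app:dirichlet}, are:
\begin{enumerate}
\item[(A1)] $\cE$ is a regular symmetric Dirichlet form;
\item[(A2)] its non-killing part has a carr\'e du champ $\Gamma$ relative to $\mu$;
\item[(A3)] the resolvent of $\rmL$ is compact.
\end{enumerate}
Fix any real orthonormal eigenbasis $\{\phi_j\}$, with eigenvalues
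$0\le\lambda_1\le\lambda_2\le\cdots$, and put
$n_{\rmL}(\lambda):=\#\{j:\lambda_j\le\lambda\}$. The rank $n$ is a positive
integer with $n\le\dim L^2(\mu)$; in case of equality we set
$\lambda_{n+1}:=\infty$. The admissible test functions form the class
\[
 \cA:=\{f\in\cD(\cE): f\in L^\infty(\mu),\ \Gamma(f)\in L^\infty(\mu)\}.
\]

\begin{definition}[Local spectral counting function, \cite{TGG}]\label{def:R}
We denote by $\cR_{\rmL}(n)$ the largest among $n_{\rmL}(1)$ and the numbers
\[
 n_{\rmL}\big((\sqrt{\lambda_n}-p)^2\big)-n_{\rmL}\big((\sqrt{\lambda_n}-p-1)^2\big),
 \qquad p\in\mathbb Z,\quad 0\le p\le\lfloor\sqrt{\lambda_n}\rfloor-1.
\]
\end{definition}

The following is \cite[Theorem 2.1]{TGG}, with $1$ in place of $\pi^2/6$.

\begin{theorem}\label{thm:main}
Under (A1)--(A3), every $f\in\cA$ satisfies
\[
 \var[\cS_n(f)]\le\big(\|f\|_\infty^2+\|\Gamma(f)\|_\infty\big)\,\cR_{\rmL}(n).
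\]
\end{theorem}

We obtain it by choosing the threshold $\tau$ in the next estimate.

\begin{theorem}\label{thm:threshold}
Under (A1)--(A3), for every $f\in\cA$ and every $0\le\tau<\lambda_{n+1}$,
\[
 \var[\cS_n(f)]\le\big(n-n_{\rmL}(\tau)\big)\|f\|_\infty^2
 +\frac{n_{\rmL}(\tau)}{\lambda_{n+1}-\tau}\,\|\Gamma(f)\|_\infty .
\]
\end{theorem}

Since $n_{\rmL}(\tau)\le n$, Theorem~\ref{thm:threshold} shows that one only has
to count eigenvalues in a single window below the cutoff, and that the width of
this window may be chosen freely.

\begin{remark}
If $\lambda_n<\lambda_{n+1}$, the choice $\tau=\lambda_n$ gives
$\var[\cS_n(f)]\le n\|\Gamma(f)\|_\infty/(\lambda_{n+1}-\lambda_n)$, the
counterpart of the gap bound in \cite{SWM}. Equality can occur. On $\X=\{1,2\}$
with counting measure and $\cE(u,u)=(u(1)-u(2))^2$, take $n=1$ and $f=(1,-1)$.
Then $\Gamma(f)=2=\lambda_2-\lambda_1$, and the variance is $1$.
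\end{remark}

\section{Main ideas and proof ingredients}\label{sec:ideas}

Put $a_{jk}:=\langle f\phi_k,\phi_j\rangle^2$. The variance is the sum of
$a_{jk}$ over $k\le n<j$. On a manifold, a real function $u$ satisfies
\[
 |\nabla(e^{i\theta f}u)|^2=|\nabla u|^2+\theta^2u^2|\nabla f|^2 .
\]
Thus the unit vector $e^{i\theta f}\phi_k$ has energy at most
$\lambda_k+\theta^2\|\Gamma(f)\|_\infty$, and Lemma~\ref{lm:phase} shows that
this remains true in general. Expanding in the eigenbasis and letting
$\theta\to0$ leads to the sum rule
\[
 \sum_j(\lambda_j-\lambda_k)a_{jk}\le\|\Gamma(f)\|_\infty .
\]
For a single $k$, the negative terms on the left are an obstacle. They cancel
when we sum over all $k$ with $\lambda_k\le\tau$, because $a_{jk}=a_{kj}$. Hence
these indices contribute to the variance, \emph{on average}, at most
$\|\Gamma(f)\|_\infty/(\lambda_{n+1}-\tau)$ each. For $\lambda_n>1$ and
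$\tau=(\sqrt{\lambda_n}-1)^2$ there are at most
$\sqrt{\lambda_n}\,\cR_{\rmL}(n)$ of them, and the denominator is at least
$\sqrt{\lambda_n}$. At most $\cR_{\rmL}(n)$ indices remain, and each contributes
at most $\|f\|_\infty^2$.

\appendix

\section{Background}\label{app:background}

\subsection{Determinantal point processes}

For bounded real $f$, the numbers $a_{jk}:=\langle f\phi_k,\phi_j\rangle^2$
satisfy
\begin{equation}\label{eq:rows}
 a_{jk}=a_{kj}\ge0,\qquad \sum_ja_{jk}=\|f\phi_k\|_2^2\le\|f\|_\infty^2 .
\end{equation}
The first two correlation functions of $\cS_n$ are $\K_n(x,x)$ and
$\K_n(x,x)\K_n(y,y)-\K_n(x,y)^2$; see \cite{HKPV}. Therefore
\begin{equation}\label{eq:variance}
\begin{aligned}
 \var[\cS_n(f)]
 &=\int f(x)^2\K_n(x,x)\dd\mu-\iint f(x)f(y)\K_n(x,y)^2\dd\mu^{\otimes2}\\
 &=\sum_{k\le n}\sum_ja_{jk}-\sum_{k\le n}\sum_{j\le n}a_{jk}
 =\sum_{k\le n}\sum_{j>n}a_{jk}.
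\end{aligned}
\end{equation}

\subsection{Dirichlet forms}\label{app:dirichlet}

\paragraph{Regularity.}
We abbreviate $\cE(u):=\cE(u,u)$, and likewise for other forms. The Dirichlet
property says that $u\mapsto(0\vee u)\wedge1$ preserves $\cD(\cE)$ and does not
increase $\cE$. Regularity says that $\cC:=\cD(\cE)\cap C_c(\X)$ is uniformly
dense in $C_c(\X)$, and dense in $\cD(\cE)$ for the form norm
$(\cE(u)+\|u\|_2^2)^{1/2}$. The space $\cC$ is closed under products
\cite[Theorem 1.4.2]{FOT}.

Every compact set has a \emph{cutoff}, that is, a function $\chi\in\cC$ with
$0\le\chi\le1$ that equals $1$ near the set. To get one, take a function in
$C_c(\X)$ equal to $2$ near the set, approximate it uniformly within $1$ by an
element of $\cC$, and truncate to $[0,1]$.

\paragraph{The carr\'e du champ.}
Assumption (A2) refers to the Beurling--Deny formula \cite[Theorem 3.2.1]{FOT}:
for $v,w\in\cC$,
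\begin{equation}\label{eq:BD}
 \cE(v,w)=\cE^c(v,w)+\frac12\iint_{x\ne y}(v(x)-v(y))(w(x)-w(y))\dd J
 +\int vw\dd\kappa .
\end{equation}
Here $J$ and $\kappa$ are positive measures, and $\cE^c(v,w)=0$ if $w$ is
constant near the support of $v$. The non-killing part is
$\cE^{(0)}(v,w):=\cE(v,w)-\int vw\dd\kappa$. Under (A2), each $f\in\cC$ has an
energy density $\Gamma(f)\ge0$, defined by
\begin{equation}\label{eq:Gamma}
\begin{aligned}
 \int h\,\Gamma(f)\dd\mu
 &=\cE^{(0)}(fh,f)-\tfrac12\cE^{(0)}(h,f^2)\\
 &=\cE(fh,f)-\tfrac12\cE(h,f^2)-\tfrac12\int f^2h\dd\kappa,
 \qquad h\in\cC .
\end{aligned}
\end{equation}
As usual, $\Gamma$ is defined on the rest of $\cD(\cE)$ by continuous extension
from the form norm to $L^1(\mu)$; see \cite[Section 3.2]{FOT}.

\paragraph{The semigroup.}
Each $\rmP_t:=e^{-t\rmL}$ is symmetric and preserves positivity, so there is a
symmetric positive Radon measure $\sigma_t$ on $\X^2$ with
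\[
 \langle\rmP_tv,w\rangle=\iint v(x)\overline{w(y)}\dd\sigma_t
\]
for continuous compactly supported $v,w$ \cite[Theorem 1.4.1 and Lemma
1.4.1]{FOT}. Here we have extended $\rmP_t$ and the inner product to complex
functions. For every complex square-integrable $v$ we also put
\[
 \cE(v):=\sum_j\lambda_j|\langle v,\phi_j\rangle|^2\in[0,\infty].
\]
This agrees with the form on $\cD(\cE)$, and it is lower semicontinuous in $L^2$
by Fatou's lemma. Let $\cE_t(v,w):=t^{-1}\langle v-\rmP_tv,w\rangle$. As
$t\downarrow0$ we have $(1-e^{-t\lambda})/t\uparrow\lambda$, so
$\cE_t(v)\to\cE(v)$ for every such $v$. By polarization,
$\cE_t(v,w)\to\cE(v,w)$ for $v,w\in\cD(\cE)$.

\section{Proofs from Section \ref{sec:main}}\label{app:proofs}

Assumptions (A1)--(A3) are in force throughout.

\subsection{Proof of Theorem \ref{thm:threshold}}

\begin{lemma}[Energy cost of a phase]\label{lm:phase}
For $f\in\cA$ and real $u\in\cD(\cE)$,
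\[
 \cE(e^{if}u)\le\cE(u)+\|\Gamma(f)\|_\infty\|u\|_2^2 .
\]
\end{lemma}

\begin{proof}
We first show that, for arbitrary $f,u\in\cC$,
\begin{equation}\label{eq:core}
 \cE(e^{if}u)\le\cE(u)+\int u^2\,\Gamma(f)\dd\mu .
\end{equation}
Let $\chi$ be a cutoff for the union of the supports of $f$ and $u$. Then
$2|u(x)u(y)|\le u(x)^2\chi(y)+\chi(x)u(y)^2$, because $\chi(x)=\chi(y)=1$
whenever the left side is nonzero. Using this, the bound $0\le1-\cos s\le s^2/2$
and the symmetry of $\sigma_t$, we get
\begin{align*}
 \cE_t(e^{if}u)-\cE_t(u)
 &=\frac1t\iint\big[1-\cos(f(x)-f(y))\big]u(x)u(y)\dd\sigma_t\\
 &\le\frac1{2t}\iint(f(x)-f(y))^2\,u(x)^2\chi(y)\dd\sigma_t\\
 &=\cE_t(fu^2,f)-\tfrac12\cE_t(u^2,f^2)-\tfrac12\cE_t(f^2u^2,\chi).
\end{align*}
For the last line, expand the square and use $f\chi=f$; the three multiples of
$t^{-1}\int f^2u^2\dd\mu$ cancel. Letting $t\downarrow0$ replaces each $\cE_t$
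by $\cE$. By \eqref{eq:Gamma} with $h=u^2$, it now suffices to check that
$\cE(g,\chi)\ge\int g\dd\kappa$ for $g:=f^2u^2$. This is read off from
\eqref{eq:BD}, since $\cE^c(g,\chi)=0$, $g\chi=g$, and
\[
 (g(x)-g(y))(\chi(x)-\chi(y))=g(x)(1-\chi(y))+g(y)(1-\chi(x))\ge0 .
\]
This proves \eqref{eq:core}.

Now let $f\in\cA$, keep $u\in\cC$, and take $f_r\in\cC$ converging to $f$ in
form norm. As $u$ is bounded, $e^{if_r}u\to e^{if}u$ in $L^2$ and
$\int u^2\Gamma(f_r)\dd\mu\to\int u^2\Gamma(f)\dd\mu$. By lower semicontinuity,
\eqref{eq:core} holds for $f$, which gives the lemma for $u\in\cC$. For
$u\in\cD(\cE)$, take $u_r\in\cC$ converging to $u$ in form norm and apply lower
semicontinuity once more.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Write $G:=\|\Gamma(f)\|_\infty$. Fix $k$, and apply Lemma~\ref{lm:phase} to
$\theta f$ and $\phi_k$, where $\theta>0$. Since $e^{i\theta f}\phi_k$ is a unit
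vector, the result reads
\[
 \sum_{j\ne k}(\lambda_j-\lambda_k)\,
 \frac{|\langle e^{i\theta f}\phi_k,\phi_j\rangle|^2}{\theta^2}\le G .
\]
For $j\ne k$ we have
$\langle e^{i\theta f}\phi_k,\phi_j\rangle
=i\theta\langle f\phi_k,\phi_j\rangle+O(\theta^2)$, because $f$ is bounded. Only
the finitely many terms with $j<k$ can be negative, so Fatou's lemma gives, as
$\theta\to0$,
\begin{equation}\label{eq:sumrule}
 \sum_j(\lambda_j-\lambda_k)a_{jk}\le G .
\end{equation}

Let $\ell:=n_{\rmL}(\tau)$, so that $\ell\le n$, and sum \eqref{eq:sumrule} over
$k\le\ell$. The terms with $j\le\ell$ cancel in pairs, since $a_{jk}=a_{kj}$.
What remains is
\[
 \sum_{k\le\ell}\sum_{j>\ell}(\lambda_j-\lambda_k)a_{jk}\le\ell G .
\]
Every term here is nonnegative, and $\lambda_j-\lambda_k\ge\lambda_{n+1}-\tau$
when $j>n$. Together with \eqref{eq:variance} and \eqref{eq:rows}, this yields
\[
 \var[\cS_n(f)]
 =\sum_{\ell<k\le n}\sum_{j>n}a_{jk}+\sum_{k\le\ell}\sum_{j>n}a_{jk}
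 \le(n-\ell)\|f\|_\infty^2+\frac{\ell G}{\lambda_{n+1}-\tau}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Write $R:=\cR_{\rmL}(n)$ and $s:=\sqrt{\lambda_n}$. If $s\le1$, then
$n\le n_{\rmL}(1)\le R$, and \eqref{eq:variance} and \eqref{eq:rows} give
$\var[\cS_n(f)]\le R\|f\|_\infty^2$.

If $s>1$, put $q:=\lfloor s\rfloor$ and $N_p:=n_{\rmL}((s-p)^2)$ for
$0\le p\le q$. By Definition~\ref{def:R}, we have $N_p-N_{p+1}\le R$ for $p<q$,
and $N_q\le n_{\rmL}(1)\le R$. Hence
\[
 n-N_1\le N_0-N_1\le R,\qquad N_1\le qR\le sR .
\]
Apply Theorem~\ref{thm:threshold} with $\tau=(s-1)^2$. Then $n_{\rmL}(\tau)=N_1$
and $\lambda_{n+1}-\tau\ge2s-1\ge s$, so
\[
 \var[\cS_n(f)]\le R\|f\|_\infty^2+R\|\Gamma(f)\|_\infty . \qedhere
\]
\end{proof}

\end{document}
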